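# Global Training of Noise-Mitigated Quantum Circuits with Optimal Sampling Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of measurements needed to train the angles of a parameterized quantum circuit jointly with an inverse Pauli–Lindblad noise model. Let $D$ be the number of parameters and $\Gamma$ the normalization factor of probabilistic error cancellation. Naved, Xie, Szpankowski and Grama estimate one gradient with $\widetilde O(D\Gamma^4/\varepsilon^2)$ shots, and their convergence bound contains a term that does not vanish. We reach loss within $\varepsilon$ of the global minimum with $\widetilde O(D\Gamma^2\Phi/\varepsilon^2)$ shots in total. The factor $\Phi$ depends only on the ranges of the angles, and equals $\prod_l(1+\sin 2h_l)$ for half-widths $h_l\le\pi/6$. The bound needs no calibration, is independent of the size of the data set, and holds even when the noise is over-corrected. At small $\varepsilon$, we prove that every adaptive algorithm must pay the factor $\Gamma^2\Phi/\varepsilon^2$. For many weak noise terms, an almost linear factor in their number is necessary in addition. These results concern measurements, and the classical search can take exponential time.

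## 1 Introduction

Gate noise biases the predictions of parameterized quantum circuits (PQCs). Probabilistic error cancellation (PEC) removes the bias by inserting random Pauli operators and rescaling the outcomes by a factor $\Gamma$ [2, 3]. This factor is exponential in the total noise rate, so its exponent in a sample complexity bound determines how large a circuit can be handled.

Naved et al. [1] proposed learning the inverse noise rates together with the circuit angles. They minimize a squared loss over a box by proximal stochastic gradient descent. Their Theorem 3.1 estimates all $D$ partial derivatives of a per-sample loss with $\widetilde O(D\Gamma^4/\varepsilon^2)$ shots, with $\Gamma$ evaluated at the current iterate. The fourth power comes from multiplying two PEC estimates. Their Theorem 3.2 bounds the excess loss over a stationary point. That bound contains $\tfrac32L_{\mathcal X}\mathfrak B_{\max}$, a Lipschitz constant times the squared diameter of the box, however many shots are taken.

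In this paper, we replace repeated gradient estimation by one batch of measurements that is reweighted classically for every parameter setting. The main obstacle is over-correction. When a trial rate exceeds the unknown true rate, a prediction can be as large as $\Gamma$. We handle this by measuring many data points coarsely and a few precisely.

**Main Contributions:** We improve both guarantees of [1] under its assumptions.

1. We remove the non-vanishing term and compare with the global minimum, using $\widetilde O(D\Gamma^2\Phi/\varepsilon^2)$ shots (Theorem 3.2). When the angle ranges have bounded total width, $\Phi=O(1)$. Up to logarithms, the entire training then costs a factor $\Gamma^2$ less than the worst-case bound of [1] for one gradient.
2. We replace $\Gamma^4$ in gradient estimation by $\Gamma^2$ times a factor determined by the amount of over-correction (Theorem 3.1).
3. We prove that the overhead $\Gamma^2\Phi$ is optimal. For many weak noise terms, its product with the number of terms is nearly optimal, even among adaptive algorithms (Theorem 4.1).

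Section 2 describes the model. Section 3 presents the algorithms and their guarantees, and Section 4 the lower bounds. Sections 5 and 6 cover earlier work and limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Parameterized Quantum Circuit

A PQC consists of fixed unitaries and $d$ rotations $\exp(-i\theta_lG_l/2)$, where each $G_l$ is a Pauli string and each angle occurs once. Angles in the convention $\exp(i\theta G)$ must be multiplied by $-2$. We write $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$. The channel of a rotation is linear in the vector

$$\phi(\theta_l)=(1,\cos\theta_l,\sin\theta_l)^{\mathsf T}.$$

### 2.2 Noise Model

Number the noise terms of all gates by $k=1,\dots,m$, with Pauli strings $P_k$. For real $s$, define

$$\mathcal E_k(s)=a_s(0)\,\mathrm{id}+a_s(1)\,\mathrm{Ad}_{P_k},\qquad a_s(b)=\frac{1+(-1)^be^{2s}}2 .$$

These maps commute and satisfy

$$\mathcal E_k(s)\mathcal E_k(s')=\mathcal E_k(s+s'),\qquad |a_s(0)|+|a_s(1)|=\max\{1,e^{2s}\}.\tag{1}$$

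Each gate is followed by the channels $\mathcal E_k(-\lambda_k)$ of its noise terms. The rates $\lambda_k\ge0$ are unknown.

### 2.3 Noise-Mitigated PQCs

A noise-mitigated PQC (nmPQC) follows each channel $\mathcal E_k(-\lambda_k)$ by the non-physical map $\mathcal E_k(\sigma_k)$, with $\sigma_k\ge0$ trainable. Put $w=(\sigma,\theta)$, $D=m+d$ and $\Gamma_\sigma=\exp(2\sum_k\sigma_k)$.

For $b\in\{0,1\}^m$, let $F_t(b,\theta)$ be the expectation of the observable $\mathcal M$ when the noisy circuit runs on $\rho_t$ with $P_k^{b_k}$ inserted at term $k$. The prediction of the nmPQC is

$$f_t(w)=\sum_{b\in\{0,1\}^m}F_t(b,\theta)\prod_k a_{\sigma_k}(b_k).\tag{2}$$

## 3 Global Learning Framework for nmPQC

### 3.1 Problem Statement and Assumptions

The data set consists of pairs $(\rho_t,y_t)$ with $y_t\in\{-1,1\}$, and $\mathbb E_t$ denotes the average over it. As in [1], the task is to minimize

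$$\mathcal L(w)=\mathbb E_t\,(y_t-f_t(w))^2\quad\text{over}\quad \mathcal X=\prod_{k=1}^m[0,B_k]\times\prod_{l=1}^d[c_l-h_l,c_l+h_l].$$

We take $B_k>0$ and, by periodicity, $0<h_l\le\pi$. A frozen angle counts as a fixed gate. Set

$$\Gamma=\exp\Big(2\sum_kB_k\Big),\qquad \mathcal L^*=\min_{\mathcal X}\mathcal L,\qquad R=\sqrt{\mathcal L}.$$

**Assumption 3.1.** The rates $\lambda_k\in[0,B_k]$ are fixed.

**Assumption 3.2.** Pauli insertions, state preparation and measurement are noiseless.

**Assumption 3.3.** $\mathcal M$ is Hermitian and $\mathcal M^2=I$.

In one *shot*, an algorithm chooses $t$, arbitrary real angles and Pauli insertions between gates. It then observes the $\pm1$ outcome of $\mathcal M$. This is the access used in [1].

Since $|F_t|\le1$, we have $\mathcal L(0,\theta)\le4$, and so $\mathcal L^*\le4$. The notation $\widetilde O$ hides fixed powers of logarithms of $D,\Gamma,\Phi$ and of the inverse accuracy and failure probability.

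### 3.2 The Loss and its Estimation

#### 3.2.1 Derivation of the Weights

Let $p$ be a distribution of angles for which $J=\mathbb E_{z\sim p}\,\phi(z)\phi(z)^{\mathsf T}$ is invertible. Define

$$K(x,z)=\phi(x)^{\mathsf T}J^{-1}\phi(z),\qquad \omega(h)=\min_p\max_{|x|\le h}K(x,x),\qquad \Phi=\prod_{l=1}^d\omega(h_l).$$

Lemma A.1 shows that $1\le\omega\le3$, and that $\omega(h)=1+\sin2h$ for $h\le\pi/6$. Let $p_l$ and $K_l$ be an optimal distribution and its kernel for $h_l$.

For each shot, independently draw $z_l\sim p_l$ and $b_k\sim\pi_k$, where $\pi_k(b)=e^{-2B_k}|a_{B_k}(b)|$. Run the circuit on $\rho_t$ with angles $c_l+z_l$ and insertions $b$. From the outcome $o$, form the function

$$Y(w)=y_t-o\prod_k\frac{a_{\sigma_k}(b_k)}{\pi_k(b_k)}\prod_lK_l(\theta_l-c_l,z_l).\tag{3}$$

The experiment does not depend on $w$. For every $w\in\mathcal X$, the variable $Y(w)$ has mean $y_t-f_t(w)$ and second moment at most $4\Gamma^2\Phi$ (Lemma A.2).

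#### 3.2.2 Multilevel Estimation Algorithm

Suppose that, given $t$, we can draw independent copies of a variable $Y$ with mean $u_t$ and second moment at most $V$. We want $(\mathbb E_tu_t^2)^{1/2}$ to accuracy $\eta\le\sqrt V$. Averaging products of two copies would cost a factor $V^2$. The following procedure instead separates data points by the size of $u_t$.

> **Algorithm 1 (Multilevel estimator).** Put $s_j=2^{-j}\sqrt V$, and let $j_*$ be the first $j\ge0$ with $s_j\le\eta$.
>
> 1. A *pilot* $\tilde u_j$ for $t$ is a median of averages of $16\cdot4^j$ copies of $Y$. Use enough averages that $|\tilde u_j-u_t|\le s_j/2$ fails with probability at most $\eta^4/(V^2(j_*+1))$.
> 2. The *level* is the first $j<j_*$ with $|\tilde u_j|>s_j$, or $j_*$ if there is none.
> 3. To sample $Z_j$, draw a uniform $t$, pilots $\tilde u_0,\dots,\tilde u_j$, and two further averages $\bar Y,\bar Y'$ of $4^j$ fresh copies each. Set $Z_j=\mathbf 1\{\text{level}=j\}\,\bar Y\bar Y'$.
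> 4. For each $j\le j_*$, average $n_j=\lceil600s_j^2/\eta^2\rceil$ independent samples of $Z_j$. Let $Q$ be the sum of these averages, and return $\sqrt{\max\{Q,0\}}$.

The number of copies drawn never depends on their values. The same shots can therefore be processed for every $w$.

#### 3.2.3 Sample Complexity

**Theorem 3.1** (Informal Version of Theorem A.4). *Each of the following holds with probability at least $1-\delta$.*

*(i) One batch of $\widetilde O(D\Gamma^2\Phi/\eta^2)$ shots gives a function $\widehat R$ with $\sup_{\mathcal X}|\widehat R-R|\le\eta$.*

*(ii) At a given $w$, every partial derivative of $\mathcal L$ is estimated to error $\varepsilon$ with a total of*

$$\widetilde O\Big(\frac{D\,\Gamma_\sigma^2}{\varepsilon^2}\exp\Big(4\sum_k(\sigma_k-\lambda_k)_+\Big)\Big)\ \text{shots}.$$

The exponential in (ii) is at most $\Gamma_\sigma^2$, which recovers the bound of [1] up to logarithms. It equals $1$ when no rate is over-corrected. We compare errors per coordinate, since this is what the union bound in [1, Lemma A.22] controls. Selecting a fraction $1/p$ of the coordinates divides both costs by $p$.

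### 3.3 Optimization and Convergence

> **Algorithm 2 (Learning algorithm).** Collect the batch of Theorem 3.1(i), and return a minimizer $\hat w$ of $\widehat R$.

**Theorem 3.2** (Informal Version of Theorem A.5). *With $\widetilde O(D\Gamma^2\Phi/\eta^2)$ shots and probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathcal L(\hat w)-\mathcal L^*\le4\eta\sqrt{\mathcal L^*}+4\eta^2 .$$

*Hence excess loss $\varepsilon$ is reached with $\widetilde O\big(D\Gamma^2\Phi(\mathcal L^*+\varepsilon)/\varepsilon^2\big)$ shots.*

For frozen angles $\Phi=1$, so a globally $\varepsilon$-optimal inverse noise model costs $\widetilde O(m\Gamma^2/\varepsilon^2)$ shots. For wide angle ranges, $\Phi$ can be avoided by asking only for local optimality in the angles.

**Corollary 3.3.** *For any box with $d\ge1$, a total of $\widetilde O(D\Gamma^2/\varepsilon^3)$ shots gives, with probability at least $1-\delta$, a point $(\hat\sigma,\hat\theta)$ such that*

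$$\mathcal L(\hat\sigma,\hat\theta)\le\mathcal L(\sigma,\theta)+\varepsilon\quad\text{for all }(\sigma,\theta)\in\mathcal X\text{ with }\|\theta-\hat\theta\|_\infty\le\tfrac1{2d}.$$

## 4 Lower Bounds

**Theorem 4.1** (Informal Version of Theorem A.9). *Let $\varepsilon$ be sufficiently small, and consider any adaptive algorithm that reaches excess loss $\varepsilon$ with probability $2/3$.*

*(i) For every box with $\Gamma^2\Phi$ above an absolute constant, it needs at least $c\,\Gamma^2\Phi/\varepsilon^2$ shots in the worst case.*

*(ii) Fix $\gamma\in(0,1)$. If $m_0$ of the bounds $B_k$ lie in $[1/(2m_0),1/m_0]$ and $m_0$ is sufficiently large, it needs at least $c_\gamma m_0^{1-\gamma}\Gamma^2\Phi/\varepsilon^2$ shots.*

For equal weak bounds $B_k=B$ with $mB\ge1$, one can take $m_0=\lfloor1/B\rfloor\ge m/\ln\Gamma$. If also $d\le m$, the worst-case upper and lower bounds differ only by $m^\gamma$ and logarithms.

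The difficulty in (ii) is to make the costs multiply. An adaptive algorithm might first locate good angles and then learn the rates at those angles. We prevent this by hiding the signal in a Gaussian tensor. The signal then gives almost no information about the angles until the algorithm has enough data to search an exponentially large code of noise settings.

## 5 Related Work

The closest work is [1], from which we take the model and the derivative identities. Santos et al. [4] reweight quasiprobability samples to new parameter values and analyze the resulting variance. Koczor et al. [5] express rotations as signed mixtures of other rotations. Equation (3) uses both ideas. Ngo et al. [6] observe that a term with two PEC weights has variance contributions $\Gamma^2/N$ and $\Gamma^4/N^2$. Our setting must also accommodate large over-corrected predictions and averaging over data.

Lerch et al. [7] build Taylor surrogates with constant uniform error on patches of width $O(1/d)$ from polynomially many shots, and study training with successive patches. For Pauli rotations on such patches, our count is $\widetilde O(D\Gamma^2/\eta^2)$ at every accuracy. Sakos et al. [8] separate measurement from global optimization for a constant number of parameters. Ai et al. [9] find the cost of certifying single-gate updates for a linear readout. Exponential lower bounds for mitigated estimation appear in [10], and lower bounds for noiseless variational optimization in [11].

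Algorithm 1 is a variant of multilevel nested simulation [12, 13]. The definition of $\omega$ and its dual come from optimal design [14], as used in transductive linear bandits [15]. Maiti et al. [16] study the value of adaptivity in linear bandits. Our lower bound draws on the spiked tensor model [17] and on the use of planted spikes against adaptive queries [18].

## 6 Discussions

The optimal exponential overhead of joint global training is $\Gamma^2\Phi$. In particular, no algorithm can remove the error floor of [1] on wide boxes with polynomially many shots in $D$, $\Gamma$ and a $1/\varepsilon^2$ dependence on accuracy.

Algorithm 2 searches an exponentially large grid, so it is not efficient in classical time. Any faster optimizer can be run on $\widehat R$ without further shots, and its optimization error adds to the bound on $R$. The lower bounds use small $\varepsilon$, a nonlocal observable and access only to its $\pm1$ outcome. Removing the factor $m^\gamma$ and finding the exact overhead at constant $\varepsilon$ remain open.

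## A Appendix

Appendix A.1 treats the design of one angle. Appendices A.2–A.4 prove the upper bounds, and Appendix A.5 proves the lower bounds.

### A.1 Preliminary

We use Sion's minimax theorem: for a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum commute. We also use median amplification. If an estimate lies in an interval with probability at least $3/4$, the median of $O(\log(2/\delta))$ independent copies lies there with probability at least $1-\delta$.

**Lemma A.1.** *For $0<h\le\pi$, a finitely supported distribution attains $\omega(h)$. The function $\omega$ is nondecreasing with values in $[1,3]$. For an optimal $J$ and $K$:*

*(i) There is a finitely supported distribution $\nu$ on $[-h,h]$ such that $K(x,x)=\omega(h)$ on its support, and $\mathbb E_{x\sim\nu}K(x,z)^2\le\omega(h)$ for all real $z$.*

*(ii) $\|J^{-1/2}\|\le C/\min\{h,1\}^2$ for an absolute constant $C$.*

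*(iii) $\omega(h)=1+\sin2h$ for $h\le\pi/6$.*

*Proof.* The definition of $K$ gives

$$\mathbb E_{z\sim p}K(x,z)\phi(z)=\phi(x),\qquad\mathbb E_{z\sim p}K(x,z)^2=K(x,x).\tag{4}$$

Thus $\mathbb E_zK(x,z)=1$ and $K(x,x)\ge1$. The uniform distribution has $K(x,x)=3$. Monotonicity is immediate.

Let $h'=\min\{h,1\}$. Each standard basis vector is a combination of $\phi(0),\phi(h'),\phi(-h')$ with coefficients $O(h'^{-2})$. Hence every design of value at most $3$ satisfies (ii). The moment matrices form the compact set $\operatorname{conv}\{\phi(z)\phi(z)^{\mathsf T}\}$. The minimum is therefore attained at an invertible matrix, which is a finite convex combination.

For (i), apply Sion's theorem to $\operatorname{tr}(\Sigma J^{-1})$. Here $J$ ranges over invertible moment matrices and $\Sigma$ over $\operatorname{conv}\{\phi(x)\phi(x)^{\mathsf T}:|x|\le h\}$. We obtain $\Sigma=\mathbb E_\nu\phi\phi^{\mathsf T}$ with

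$$\omega(h)=\inf_{J'}\operatorname{tr}(\Sigma J'^{-1})\le\mathbb E_\nu K(x,x)\le\omega(h).$$

So $K(x,x)=\omega(h)$ on the support, and $J$ attains this infimum. The derivative at $J$ in the direction $\phi(z)\phi(z)^{\mathsf T}-J$ must be nonnegative. It equals $\omega(h)-\mathbb E_\nu K(x,z)^2$.

For (iii), put $c=\cos h$, $s=\sin h$ and $a=c+s$, so that $a^2=1+\sin 2h$. Equation (4) at $x=\pm h$ and Cauchy–Schwarz give

$$a^2\le\omega(h)\,\mathbb E_p(\cos z\pm\sin z)^2.$$

Adding the two inequalities gives $\omega(h)\ge a^2$.

Conversely, choose a symmetric $p$ with $\mathbb E\cos z=1/a$ and $\mathbb E\cos^2z=c/a$. It exists because $1/a^2<c/a\le1$. Then $\operatorname{Var}(\cos z)=v:=s(c-s)/a^2$ and $\mathbb E\sin^2z=s/a\ge v$. Also

$$K(x,x)=1+\frac{(\cos x-1/a)^2}{v}+\frac{1-\cos^2x}{s/a}.$$

This is convex in $\cos x$, so it suffices to check $x=h$ and $x=0$. At $x=h$ it equals $1+s(c-s)+sa=a^2$.

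At $x=0$, use $(a-1)^2=2(1-c)(1-s)$. The inequality $K(0,0)\le a^2$ becomes $1-s\le c(1+c)(c-s)$. For $h\le\pi/6$, this follows from $c(1+c)\ge3/2$ and $2+s\le3c$. ∎

### A.2 Estimation of the Loss

**Lemma A.2.** *Given $t$ and $w\in\mathcal X$, the variable (3) has mean $y_t-f_t(w)$ and second moment at most $4\Gamma^2\Phi$.*

*Proof.* The function $F_t(b,c+z)$ is linear in each $\phi(z_l)$. Averaging over $z$ by (4), and then over $b$ by (2), gives the mean.

Both $|a_s(0)|$ and $|a_s(1)|$ increase for $s\ge0$. Hence the first product in (3) is at most $\Gamma$ in absolute value. By (4) and independence, the second product has second moment at most $\Phi$. Thus $\mathbb EY^2\le(1+\Gamma\sqrt\Phi)^2$. ∎

**Lemma A.3.** *Algorithm 1 uses $O(V\eta^{-2}\log^2(2V/\eta^2))$ copies of $Y$. With probability at least $3/4$, its output is within $\eta$ of $U=(\mathbb E_tu_t^2)^{1/2}$.*

*Proof.* By Chebyshev's inequality and median amplification, pilot $j$ costs $O(4^j\log(2V/\eta^2))$ copies. A sample of $Z_j$ has the same order of cost. Since $n_j=O(4^{-j}V/\eta^2)$, summing over $j$ gives the count.

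For the analysis, imagine that all pilots are generated. The event $\{\text{level}=j\}$ depends only on pilots $0,\dots,j$, and these events partition the sample space. Therefore

$$\mathbb EQ=\sum_j\mathbb E[\mathbf 1\{\text{level}=j\}u_t^2]=U^2,\qquad \mathbb EZ_j^2\le\mathbb E[\mathbf 1\{\text{level}=j\}(u_t^2+s_j^2)^2].$$

Suppose all pilots are accurate and the level is $j$. Then $|u_t|\le3s_j$, where for $j=0$ we use $u_t^2\le V$. Moreover $s_j^2\le4u_t^2$ if $j<j_*$, and $s_j^2\le\eta^2$ if $j=j_*$. Hence

$$(u_t^2+s_j^2)^2\le50s_j^2(u_t^2+\eta^2).$$

Some pilot fails with probability at most $\eta^4/V^2$, and $(u_t^2+s_j^2)^2\le4V^2$ always. Since $s_{j_*}>\eta/2$, we have $\sum_j1/n_j\le16/1800$. It follows that

$$\operatorname{Var}Q\le\frac{50\eta^2(U^2+\eta^2)}{600}+4\eta^4\sum_j\frac1{n_j}\le\frac14\eta^2\max\{U,\eta\}^2 .$$

With probability at least $3/4$, then, $|Q-U^2|\le\eta\max\{U,\eta\}$. The error of the output is at most $|Q-U^2|^{1/2}$, and also at most $|Q-U^2|/U$ when $U>0$. Use the first bound if $U\le\eta$ and the second otherwise. ∎

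### A.3 Sample Complexity

**Theorem A.4.** *Let $\eta,\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, a nonadaptive batch of*

$$N=O\Big(\frac{\Gamma^2\Phi}{\eta^2}\,\log^2\frac{2\Gamma\Phi}\eta\,\Big[D\log\frac{2D\Gamma}\eta+\log\frac1\delta\Big]\Big)\tag{5}$$

*shots gives a function $\widehat R$, taking finitely many values, with $\sup_{\mathcal X}|\widehat R-R|\le\eta$.*

*(ii) Fix $w$ and let $\kappa=\mathcal L(w)+\max_j\mathbb E_t(\partial_jf_t(w))^2$. With probability at least $1-\delta$,*

$$O\big(D\,\Gamma_\sigma^2\,\eta^{-2}\log^2(2\Gamma_\sigma/\eta)\log(2D/\delta)\big)$$

*shots estimate every $\partial_j\mathcal L(w)$ to error $\eta(2\sqrt{2\kappa}+\eta)$. Moreover, $\kappa\le8\exp(4\sum_k(\sigma_k-\lambda_k)_+)$.*

For $\varepsilon\le1$, the choice $\eta=\varepsilon/(4\sqrt{\kappa+\varepsilon})$ gives Theorem 3.1(ii). The estimator does not use $\kappa$, which determines only its accuracy.

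*Proof.* We use the derivative identities of [1]:

$$\partial_{\theta_l}f_t=\tfrac12\big[f_t(\sigma,\theta+\tfrac\pi2e_l)-f_t(\sigma,\theta-\tfrac\pi2e_l)\big],\qquad\partial_{\sigma_k}f_t=f_t-f_t^{[k]}.\tag{6}$$

Here $f_t^{[k]}$ has an extra $P_k$ inserted at term $k$. The first identity holds because $f_t$ is linear in $\phi(\theta_l)$. The second follows from $\mathcal E_k'(s)=(\mathrm{id}-\mathrm{Ad}_{P_k})\mathcal E_k(s)$.

Combine each noise term with its inverse and apply (1). This bounds $|f_t|$, and every prediction appearing in (6), by

$$A=\exp\Big(2\sum_k(\sigma_k-\lambda_k)_+\Big)\le\Gamma_\sigma.$$

Thus $|\partial_jf_t|\le2A$ and $\kappa\le(1+A)^2+4A^2\le8A^2$.

(i) By the triangle inequality, $R$ is $2\Gamma$-Lipschitz on $\mathcal X$ in the $\ell_1$ norm. The side lengths of $\mathcal X$ sum to at most $\frac12\ln\Gamma+2\pi d$. There is therefore an $\ell_1$ grid $\mathcal G$ of covering radius $\eta/(4\Gamma)$ with $\log|\mathcal G|=O(D\log(2D\Gamma/\eta))$.

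Perform the measurements of Algorithm 1 with $V=4\Gamma^2\Phi$ and accuracy $\eta/2$, repeating $O(\log(2|\mathcal G|/\delta))$ times. For each $w\in\mathcal G$, process these same shots by (3) and take the median. By Lemmas A.2 and A.3 and a union bound, all grid values are accurate to $\eta/2$. Extend $\widehat R$ by using a nearest grid point.

(ii) Sample $b$ with probability $\prod_k|a_{\sigma_k}(b_k)|/\Gamma_\sigma$ and run the circuit at angles $\theta$. Then $\Gamma_\sigma(-1)^{|b|}o$ is unbiased for $f_t(w)$. By (6), three such shots give an unbiased estimate of

$$u_t^\pm=y_t-f_t\pm\partial_jf_t$$

of absolute value at most $4\Gamma_\sigma$. Put $U_\pm^2=\mathbb E_t(u_t^\pm)^2\le2\kappa$. Then

$$\partial_j\mathcal L=\tfrac12(U_-^2-U_+^2).$$

Estimate all $2D$ numbers $U_\pm$ to accuracy $\eta$ by Lemma A.3 and median amplification. Each square has error at most $\eta(2\sqrt{2\kappa}+\eta)$. ∎

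### A.4 Convergence

**Theorem A.5.** *With the number of shots in (5) and probability at least $1-\delta$, Algorithm 2 satisfies $R(\hat w)\le\sqrt{\mathcal L^*}+2\eta$. For $\varepsilon\le1$, the choice $\eta=\varepsilon/12$ gives excess loss at most $\varepsilon$. So does $\eta=\varepsilon/(5\sqrt{\mathcal L^*+\varepsilon})$.*

*Proof.* For a minimizer $w^*$ of $\mathcal L$,

$$R(\hat w)\le\widehat R(\hat w)+\eta\le\widehat R(w^*)+\eta\le R(w^*)+2\eta.$$

Square this inequality and substitute, using $\mathcal L^*\le4$ for the first choice. ∎

*Proof of Corollary 3.3.* Put $\eta=\varepsilon/20$ and start at $\sigma=0$, where $R\le2$. At the current point $w_i$, restrict the angles in $\mathcal X$ to distance $1/(2d)$ from their current values. By Lemma A.1(iii), this smaller box has $\Phi\le(1+1/d)^d\le e$.

Build $\widehat R$ on it from fresh shots. Move to its minimizer if this lowers $\widehat R$ by more than $3\eta$, and stop otherwise. Allow $\lceil2/\eta\rceil+1$ rounds, dividing $\delta$ equally among them.

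If all estimates are accurate, each move lowers $R$ by more than $\eta$, so a stop occurs. At the stop, $R(w_i)\le R(w)+5\eta$ throughout the smaller box. Since $R(w_i)\le2$, the difference in loss is at most $20\eta$. ∎

### A.5 Lower Bounds

Throughout this section, $\ell_\Phi=1+\ln\Phi$.

#### A.5.1 A Family of Circuits

We first group the angles, so that the admissible range of $\varepsilon$ will depend on $\Phi$ and not on $d$.

**Lemma A.6.** *There are $q=O(\ell_\Phi^2)$ disjoint blocks of angles whose total half-widths $H_1,\dots,H_q$ satisfy $c/\ell_\Phi\le H_i\le\pi$ and*

$$\Phi':=\prod_i\omega(H_i)\ge e^{-2}\Phi .$$

*Proof.* Lemma A.1(iii) gives $2h-3h^2\le\ln\omega(h)\le2h$ for $h\le1/2$. Since $\ln\omega(1/2)>\pi/6$, monotonicity gives $\ln\omega(h)\ge h/6$ on $(0,\pi]$. Hence $H:=\sum_lh_l\le6\ln\Phi$.

Let $h_0=1/(4+4H)$. Each angle with $h_l\ge h_0$ forms its own block. Group the others greedily into blocks with total in $[h_0,2h_0)$, leaving a remainder with total below $h_0$. Then $q\le H/h_0$, and $\ln\Phi-\ln\Phi'\le6h_0H+2h_0\le2$. ∎

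Let $J_i,\nu_i$ be given by Lemma A.1 for $H_i$, and put

$$\Theta_i=\sum_{l\in\text{block }i}(\theta_l-c_l),\qquad\Psi(z)=\bigotimes_{i=1}^qJ_i^{-1/2}\phi(z_i),\qquad\nu=\bigotimes_i\nu_i,\qquad\psi_x=\frac{\Psi(x)}{\sqrt{\Phi'}}.$$

Empty products equal $1$. On $\mathcal X$, the vector $\Theta$ ranges over $\prod_i[-H_i,H_i]$. By Lemma A.1,

$$\|\Psi(\Theta)\|^2\le\Phi',\qquad\|\psi_x\|=1\ \ (x\in\operatorname{supp}\nu),\qquad\mathbb E_{x\sim\nu}\langle\psi_x,\Psi(z)\rangle^2\le1\ \ (z\in\mathbb R^q).\tag{7}$$

Designate $rn$ noise terms as *address terms*, indexed by $(i,j)\in[r]\times[n]$. We allow $r=0$, in which case $[n]^r$ has one element. Define

$$\Gamma'=\exp\Big(2\sum_{\text{other }k}B_k\Big),\qquad \chi(\sigma)=\exp\Big(2\sum_{\text{other }k}(\sigma_k-B_k)\Big)\prod_{i,j}\frac{1+e^{2\sigma_{ij}}}2,$$

$$v(w)=\chi(\sigma)\Big(\bigotimes_{i=1}^r(\tanh\sigma_{ij})_{j\in[n]}\Big)\otimes\Psi(\Theta).$$

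**Lemma A.7.** *Let $r$ be even. There are a fixed nmPQC with box $\mathcal X$ and a number $Q_0=\exp(O(\ell_\Phi^3))$ with the following property. For every $\beta=(\beta_e)_{e\in[n]^r}$ with $\beta_e\in\mathbb R^{3^q}$ and $Q_0n^{r/2}\|\beta\|\le1$, there is an input state $\rho_\beta$ such that:*

*(i) The prediction is $f(w)=\langle\beta,v(w)\rangle$.*

*(ii) Every shot has mean either $0$ or $\pm\langle\beta_e,\Psi(z)\rangle/\Gamma'$. The case, the sign, $e$ and $z$ are determined by the chosen angles and insertions. The mean is at most $Q_0\|\beta\|/(2\Gamma')$ in absolute value.*

*Proof.* Use the following registers.

- **Address qubits.** Each address term has a qubit in state $|0\rangle$. It undergoes a phase gate followed by an $X$-noise term with $\lambda=0$.
- **A noisy qubit $*$.** It undergoes one phase gate for each other term. Each is followed by $X$-noise with $\lambda_k=B_k$.
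- **Label qubits.** There is one idle qubit for each element of $[n]^r\cup\{\perp\}$.
- **Angle qubits.** Each block has two qubits, and its rotations act on the first about the $Y$ axis. Leftover rotations act on an unmeasured qubit. Rotations carry no noise terms.

On a block, let $O=(X_2+Z_1Z_2)/\sqrt2$ and $(T_0,T_1,T_2)=(X_2,\,Z_1Z_2,\,-X_1Z_2)$. Then $O^2=I$. For $U=e^{-izY_1/2}$,

$$\tfrac14\operatorname{tr}(OUT_aU^\dagger)=\phi_a(z)/\sqrt2\qquad(a=0,1,2).\tag{8}$$

Conjugate each $T_a$ by the rotation through $-\sum_{l\in\text{block}}c_l$, so that the circuit gives (8) with $z=\Theta_i$.

Suppose an address string $b$ has exactly one $1$ in each of its $r$ rows. Let $e(b)$ list their positions. For all other strings put $e(b)=\perp$. With $\tilde\beta_e=(\bigotimes_iJ_i^{-1/2})\beta_e$, define

$$\mathcal M=\sum_b|b\rangle\langle b|\otimes Z_{e(b)}\otimes O^{\otimes q}\otimes Z_*,$$

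$$\rho_\beta\ \propto\ |0\rangle\langle0|\otimes\Big(I+2^{q/2}\sum_{e\in[n]^r}\sum_{a\in\{0,1,2\}^q}\tilde\beta_{e,a}\,Z_e\otimes T_{a_1}\otimes\dots\otimes T_{a_q}\otimes Z_*\Big).$$

Clearly $\mathcal M^2=I$. Take $Q_0=2\cdot6^{q/2}\prod_i\|J_i^{-1/2}\|$, which has the claimed size by Lemmas A.1(ii) and A.6. By Cauchy–Schwarz, the perturbation of $I$ has norm at most $Q_0n^{r/2}\|\beta\|/2\le1/2$. So $\rho_\beta$ is a state.

Move all inserted Paulis to the end of the circuit. They set the address to a known $b$ and may reverse individual rotation angles. They may also change the signs of $Z_e$, of $Z_*$, and of the two terms of each $O$. The last change replaces $\phi(z)$ by $\pm\phi(z)$ or $\pm\phi(z+\pi)$.

The noise multiplies $Z_*$ by $1/\Gamma'$, and the trace over the labels selects $e=e(b)$. With (8), this gives the form of the mean in (ii). Its size is at most $\|\tilde\beta_e\|_1/\Gamma'\le Q_0\|\beta\|/(2\Gamma')$.

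For (i), each inverse map on qubit $*$ multiplies $Z_*$ by $e^{2\sigma_k}$. For the address terms, use (2), the identity $a_s(1)/a_s(0)=-\tanh s$, and the fact that $r$ is even. ∎

We use the one-element data set $(\rho_\beta,1)$. If $|f|\le1/2$ on $\mathcal X$ and $f^*=\max_{\mathcal X}f$, then

$$\mathcal L(w)-\mathcal L^*=(f^*-f(w))(2-f^*-f(w))\ge f^*-f(w).\tag{9}$$

#### A.5.2 Hiding a Signal from Adaptive Queries

**Lemma A.8.** *Let $(u_s)_{s\in\mathcal S}$ be finitely many unit vectors with $|\langle u_s,u_{s'}\rangle|\le\varrho$ for $s\ne s'$. An algorithm adaptively chooses $a_1,\dots,a_N$ from a bounded set. It observes $Y_i=\langle a_i,\xi\rangle+\mathcal N(0,1)$ with independent noises, and outputs $\hat v$ with $\|\hat v\|\le1$.*

*Under $\mathbb P_0$, the vector $\xi=G$ is standard Gaussian. Under $\mathbb P_1$, it is $G+\mu u_s$ with $s$ uniform and independent of $G$. Suppose $\mu^2\sum_i\langle a_i,u_s\rangle^2\le I_0$ for every $s$ on every run. Put $\zeta=\varrho+(e^{I_0}/|\mathcal S|)^{1/2}$. Then the transcript laws satisfy*

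$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mu^2\zeta,\qquad\text{and}\qquad\mathbb E_1\langle u_s,\hat v\rangle^2\le\sqrt\zeta .$$

*Proof.* Include the random seed in the transcript. Replace each query $a$ by $M$ copies of $a/\sqrt M$. The sum of their answers divided by $\sqrt M$ simulates the original answer, and the hypothesis is unchanged. By data processing, it suffices to treat the refined transcript and let $M\to\infty$. We keep the same notation for it, with filtration $\mathcal F_i$.

**Innovations.** Put

$$C_i=\Big(I+\sum_{j\le i}a_ja_j^{\mathsf T}\Big)^{-1},\qquad \bar\xi_i=C_i\sum_{j\le i}a_jY_j,\qquad b_i=\frac{C_{i-1}a_i}{\sqrt{1+a_i^{\mathsf T}C_{i-1}a_i}}.$$

The posterior of $\xi$ is $\mathcal N(\bar\xi_i,C_i)$ under $\mathbb P_0$. Under $\mathbb P_1$ given $s$, it is $\mathcal N(\bar\xi_i+\mu C_iu_s,C_i)$. Consequently

$$W_i=\frac{Y_i-\langle a_i,\bar\xi_{i-1}\rangle}{\sqrt{1+a_i^{\mathsf T}C_{i-1}a_i}}$$

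has conditional law $\mathcal N(0,1)$ in the first case and $\mathcal N(\alpha_{i,s},1)$ in the second, where $\alpha_{i,s}=\mu\langle b_i,u_s\rangle$.

The Sherman–Morrison formula gives $\sum_ib_ib_i^{\mathsf T}=I-C_N$. This matrix is at most $I$ and at most $\sum_ia_ia_i^{\mathsf T}$. Hence $\sum_i\alpha_{i,s}^2\le I_0$. Also $|\alpha_{i,s}|\le\bar\alpha$ for a deterministic $\bar\alpha=O(M^{-1/2})$.

**Posterior overlap.** Given $s$, the likelihood ratio against $\mathbb P_0$ is

$$L_s=\exp\Big(\sum_i\alpha_{i,s}W_i-\tfrac12\sum_i\alpha_{i,s}^2\Big).$$

Since $\exp(2\sum_i\alpha_{i,s}W_i-2\sum_i\alpha_{i,s}^2)$ has $\mathbb P_0$-mean $1$, we get $\mathbb E_0L_s^2\le e^{I_0}$.

Draw $s'$ from the $\mathbb P_1$-posterior of $s$ given $\mathcal F_N$. This is a randomized function of the transcript. By Cauchy–Schwarz,

$$\mathbb P_1(s'=s)=\frac1{|\mathcal S|}\sum_s\mathbb E_0[L_s\mathbf 1\{s'=s\}]\le\Big(\frac{e^{I_0}}{|\mathcal S|}\Big)^{1/2}.$$

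Therefore $\mathbb E_1|\langle u_s,u_{s'}\rangle|\le\zeta$. Given $\mathcal F_N$, the indices $s,s'$ are independent with the same law. The second claim follows:

$$\mathbb E_1\langle u_s,\hat v\rangle^2\le\mathbb E_1\big\|\mathbb E_1[u_su_s^{\mathsf T}\mid\mathcal F_N]\big\|_F\le\big(\mathbb E_1\langle u_s,u_{s'}\rangle^2\big)^{1/2}\le\sqrt\zeta .$$

**Divergence.** Consider a mixture of $\mathcal N(\alpha,1)$ over a random $\alpha$ with $|\alpha|\le1$, and let $\alpha'$ be an independent copy. Its KL divergence from $\mathcal N(0,1)$ is at most its $\chi^2$ divergence, which is

$$\mathbb Ee^{\alpha\alpha'}-1\le(\mathbb E\alpha)^2+(\mathbb E\alpha^2)^2.$$

The chain rule thus gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_i\mathbb E_1\big(\mathbb E_1[\alpha_{i,s}\mid\mathcal F_{i-1}]\big)^2+\bar\alpha^2I_0 .$$

By Jensen's inequality, replacing $\mathcal F_{i-1}$ by $\mathcal F_N$ can only increase the sum. With $\bar u=\mathbb E_1[u_s\mid\mathcal F_N]$, the sum is then at most

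$$\mu^2\,\mathbb E_1\sum_i\langle b_i,\bar u\rangle^2\le\mu^2\,\mathbb E_1\|\bar u\|^2=\mu^2\,\mathbb E_1\langle u_s,u_{s'}\rangle\le\mu^2\zeta .$$

Let $M\to\infty$. ∎

#### A.5.3 The Minimax Bound

Say that an algorithm *trains* an nmPQC if, for every one-element data set, it returns $\hat w\in\mathcal X$ with $\mathcal L(\hat w)-\mathcal L^*\le\varepsilon$ with probability at least $2/3$. It may know the gates, the noise rates and the observable. It accesses the input state through at most $N$ adaptive shots.

**Theorem A.9.** *(i) There are absolute constants $c,C>0$ such that, if $\Gamma^2\Phi\ge C$ and $\varepsilon\le e^{-C\ell_\Phi^3}$, then training some nmPQC with box $\mathcal X$ requires*

$$N\ge c\,\Gamma^2\Phi/\varepsilon^2 .$$

*(ii) For each $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Suppose $m_0\ge C_\gamma\ell_\Phi^3$, at least $m_0$ of the $B_k$ lie in $[1/(2m_0),1/m_0]$, and $\varepsilon\le m_0^{-C_\gamma}e^{-C_\gamma\ell_\Phi^3}$. Then training some nmPQC with box $\mathcal X$ requires*

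$$N\ge c_\gamma\,m_0^{1-\gamma}\,\Gamma^2\Phi/\varepsilon^2 .$$

*Proof of (i).* Use Lemma A.7 with $r=0$, so that $\Gamma'=\Gamma$ and $\chi(\sigma)=\Gamma_\sigma/\Gamma$. All vectors $\beta$ below have norm at most $4\varepsilon$, and so are admissible.

**Case 1: $\Phi'\ge100$.** Draw $x\sim\nu$ and take $\beta=2\varepsilon\psi_x/\sqrt{\Phi'}$. By (7), $|f|\le2\varepsilon$ on $\mathcal X$, and $f=2\varepsilon$ at $\sigma=B$, $\Theta=x$. By (9), success implies $\langle\psi_x,\Psi(\hat\Theta)\rangle\ge\sqrt{\Phi'}/2$.

If the input is instead $\rho_0$, the output is independent of $x$. By (7) and Markov's inequality, this event then has probability at most $4/\Phi'\le0.04$.

The KL divergence of a fair sign from a sign with mean $y$ is at most $y^2$ for $|y|\le1/2$. By the chain rule and (7), the divergence of the $\rho_0$ transcript from the $\rho_\beta$ transcript has average over $x$ at most $4N\varepsilon^2/(\Gamma^2\Phi')$. Pinsker's inequality gives

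$$\tfrac23-0.04\le\big(2N\varepsilon^2/(\Gamma^2\Phi')\big)^{1/2},$$

and Lemma A.6 finishes this case.

**Case 2: $\Phi'<100$.** Now $\Phi<100e^2$, so $\Gamma\ge4$ if $C$ is large. Take $\beta=\pm4\varepsilon\bigotimes_iJ_i^{1/2}(1,0,0)^{\mathsf T}$, which gives $f=\pm4\varepsilon\chi(\sigma)$.

By (9), success requires $\chi(\hat\sigma)\ge3/4$ for the plus sign. It requires $\chi(\hat\sigma)\le1/\Gamma+1/4\le1/2$ for the minus sign. The algorithm therefore distinguishes the two inputs. Each shot has divergence $O(\varepsilon^2/\Gamma^2)$, so $N\ge c\Gamma^2/\varepsilon^2$. Since $\Phi$ is bounded, the claim follows. ∎

*Proof of (ii).* Constants may depend on $\gamma$, and $C_\gamma$ is taken large. Suppose that $N<c_\gamma m_0^{1-\gamma}\Gamma^2\Phi/\varepsilon^2$ with $c_\gamma$ small.

**Step 1: The prior.** Fix an even $r\ge4/\gamma$ and put $n=\lfloor m_0/r\rfloor\ge m_0/(2r)$. Choose the $rn$ address terms among those with $B_k\in[1/(2m_0),1/m_0]$. Then $\Gamma'\ge e^{-2}\Gamma$ and $\chi\le e^2$. On $\mathcal X$,

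$$\|v(w)\|\le T:=e^2(\sqrt n/m_0)^r\sqrt{\Phi'}.$$

By Hoeffding's inequality, two random vectors in $\{\pm1\}^n$ have inner product exceeding $n^{1-\gamma/2}$ in absolute value with probability at most $2e^{-n^{1-\gamma}/2}$. A union bound gives a code $\mathcal S\subset\{\pm1\}^n$ of size $\lceil e^{n^{1-\gamma}/5}\rceil$ with no such pair.

For $s\in\mathcal S$ and $x\in\operatorname{supp}\nu$, define unit vectors

$$u_{s,x}=(s/\sqrt n)^{\otimes r}\otimes\psi_x.$$

They satisfy $|\langle u_{s,x},u_{s',x}\rangle|\le n^{-\gamma r/2}\le n^{-2}$ for $s\neq s'$. Set

$$c_0=e^{-2}6^{-r},\qquad\mu=\frac{64\sqrt{m_0}}{c_0},\qquad\tau=\frac{4\varepsilon}{c_0\mu T}.$$

Draw independently a uniform $s$, a point $x\sim\nu$ and a standard Gaussian $G$. Put $\xi=G+\mu u_{s,x}$ and $\beta=\tau\xi$.

**Step 2: The background is small on the box.** Each vector $(\tanh\sigma_{ij})_j$ lies in the convex hull of the $2^n$ vertices of $[0,1/m_0]^n$.

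For $q\ge1$, take a $1/(2q)$-net of the unit sphere of $\mathbb R^3$ with at most $(6q)^3$ points. Its convex hull contains the ball of radius $1-1/(2q)$, and $(1-1/(2q))^{-q}\le2$. By multilinearity, $\sup_{\mathcal X}|\langle G,v(w)\rangle|$ is at most $2T$ times the largest absolute value among $2^{rn}(6q)^{3q}$ centered Gaussians of variance at most $1$. For $q=0$, omit the net.

The hypothesis on $m_0$ makes this count at most $e^{4m_0}$. Apply a Gaussian union bound at level $4\sqrt{m_0}$, and Markov's inequality to $\|G\|^2$. With probability at least $0.98$,

$$\tau\sup_{\mathcal X}|\langle G,v(w)\rangle|\le8\tau T\sqrt{m_0}=\frac\varepsilon2,\qquad\|G\|\le10\sqrt{n^r3^q}.\tag{10}$$

On this event, $\|\beta\|\le\varepsilon\,m_0^{O(1)}3^{q/2}$. The hypothesis on $\varepsilon$ then makes $\beta$ admissible in Lemma A.7. It also gives $|f|\le4\varepsilon/c_0+\varepsilon/2\le1/2$ on $\mathcal X$.

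**Step 3: Training finds the signal.** Consider the following point. Put $\sigma_{ij}=B_{ij}$ if $s_j$ has the majority sign of $s$, with ties broken arbitrarily, and $\sigma_{ij}=0$ otherwise. Put $\sigma_k=B_k$ for the other terms, and $\Theta=x$.

Here $\chi\ge1$. The $r$ sums $\sum_js_j\tanh\sigma_{ij}$ have a common sign and absolute values at least $n/(6m_0)$. Since $r$ is even, $\langle u_{s,x},v(w)\rangle\ge c_0T$.

On (10), it follows that $f^*\ge4\varepsilon-\varepsilon/2$. By (9) and (10), success gives $\tau\mu\langle u_{s,x},v(\hat w)\rangle\ge2\varepsilon$. Equivalently, $\hat v=v(\hat w)/T$ satisfies

$$\langle u_{s,x},\hat v\rangle\ge c_0/2.\tag{11}$$

**Step 4: Reduction to Gaussian queries.** For a shot described by Lemma A.7(ii), query

$$a=\pm\sqrt{\pi/2}\;\frac\tau{\Gamma'}\;\mathbf 1_e\otimes\Psi(z),$$

where $\mathbf 1_e$ is a standard basis vector. In the case of mean zero, query $a=0$. Give the algorithm the sign of $\langle a,\xi\rangle+\mathcal N(0,1)$.

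If the true shot has mean $y$, this sign has mean $\operatorname{erf}(\sqrt\pi y/2)$, which is within $|y|^3$ of $y$. On (10), we have $|y|\le\varepsilon\,m_0^{O(1)}e^{O(\ell_\Phi^3)}/\Gamma$. The true and simulated runs therefore differ in total variation by at most

$$N\max|y|^3\le\varepsilon\,m_0^{O(1)}e^{O(\ell_\Phi^3)}\le0.01 .$$

The Gaussian experiment is defined for every $G$. In it, (11) holds with probability at least $0.98\,(2/3-0.01)>0.6$.

**Step 5: The signal cannot be found.** The quantity $\mu^2\langle a,u_{s,x}\rangle^2$ does not depend on $s$. By (7), every query satisfies

$$\mathbb E_{x\sim\nu}\,\mu^2\langle a,u_{s,x}\rangle^2\le\frac{\pi\tau^2\mu^2}{2n^r\Gamma'^2}=\frac{8\pi\varepsilon^2}{c_0^2T^2n^r\Gamma'^2}\le\frac{C'\varepsilon^2}{\Gamma^2\Phi},$$

where we used $T^2n^r\ge(2r)^{-2r}\Phi'$.

Put $I_0=n^{1-\gamma}/10$. For each $x$, define a *truncated* algorithm. At the first query that would raise $\mu^2\sum_i\langle a_i,u_{s,x}\rangle^2$ above $I_0$, it replaces that query and all later ones by $0$.

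When $\xi=G$, the queries of the original algorithm are independent of $x$. By Markov's inequality, truncation then occurs with probability, averaged over $x$, at most

$$\frac{C'N\varepsilon^2}{\Gamma^2\Phi I_0}\le0.1,$$

provided $c_\gamma$ is small.

For each $x$, Lemma A.8 applies to the truncated algorithm with $\zeta\le n^{-2}+e^{-n^{1-\gamma}/20}$. By Pinsker's inequality, when $\xi=G+\mu u_{s,x}$ the averaged probability of truncation is at most $0.1+\sqrt{\mu^2\zeta/2}$. By Markov's inequality, the truncated algorithm achieves (11) with probability at most $4\sqrt\zeta/c_0^2$.

The two algorithms agree unless truncation occurs. Hence the original one achieves (11) with probability at most

$$0.1+\sqrt{\mu^2\zeta/2}+4\sqrt\zeta/c_0^2 .$$

Since $\mu^2=O(n)$, this is below $1/2$ for large $C_\gamma$, which contradicts Step 4. ∎
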